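# The resolution of equiprobable neural trees on arbitrary distributions

Claude

*Autonomous unpublished manuscript*

*Abstract*— **A neural tree divides the input space into $N$ equiprobable cells, with a learning rule that ignores distortion. We show that, once the input is multiplied by a fixed Gaussian matrix with $\log_2N$ rows, equiprobability alone makes the cells almost as small as those of the best Voronoi quantizer. This holds for every distribution in every dimension. If $n$ balls of radius $r$ carry the distribution, then $K^{O(1)}n^{1+O(1/K)}$ cells give resolution $Kr$. The order $1/K$ cannot be improved by any balanced hyperplane tree. On a set of doubling dimension $d$, $2^{O(d)}n$ cells give resolution $O(r)$. The tree therefore attains the optimal rates for quantization, likelihood-ratio estimation and novelty detection on unknown supports of dimension at least three.**

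## I. Introduction

Equiprobable partitions are natural tools for novelty detection. Under normal conditions the index of the active cell is uniformly distributed, whatever the input distribution, and the volume of that cell estimates the density. Competitive learning with a conscience [2] produces such partitions, but compares each input with all $N$ units. Martinez [1] replaced this competition by a binary tree of the k-d type [3], whose thresholds move toward conditional quantiles. A balanced tree needs only $\log_2N$ comparisons per input.

The theory in [1] concerns the probabilities of the cells. Their usefulness depends just as much on their size: $N$ parallel slabs can be equiprobable and yet miss most changes in the distribution. The simulations in [1] show some loss relative to Voronoi cells. The remedies discussed there are general hyperplanes, which are costly, and a decorrelating transform, which must be recomputed after each change. This leaves a basic question. How much resolution is lost when a full competition is replaced by $\log_2N$ comparisons?

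For ordinary k-d trees, Bazzani and Dasgupta [4] bound the mean cell diameter by $6kN^{-1/k}$ for any density on $[0,1]^k$. The exponent involves the ambient dimension $k$. The closest results free of $k$ are those of Dasgupta and Freund. Their random projection trees, with randomly perturbed thresholds, halve the cell diameter every $O(d\log d)$ levels on a set of doubling dimension $d$ [5]. A version with some spherical cuts has distortion $N^{-1/O(d)}$ under a local covariance assumption [6]. See [7], [8] for refinements and variants. These bounds lose a factor at every scale. The loss therefore appears in the exponent of $N$, and in the statistical rates derived from them [9]. Optimal exponents are available for other structures, such as cover trees [10] or, for data on linear subspaces, random tessellations [11]. Their cells are not equiprobable.

In this paper, the question is answered for arbitrary distributions. The architecture and learning rule of [1] are kept, and the decorrelating transform is replaced by a random matrix drawn once. We obtain a trade-off between resolution and the number of cells, together with a converse of the same order for every hyperplane tree of the same depth. We also show that the $O(d\log d)$ extra levels of [5] are paid only once, and that no perturbation of the medians is needed.

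Several ingredients have precedents. An exponent of order $1/K$ is familiar from locality-sensitive hashing [12], where the thresholds are random. Here they may be chosen adversarially after the direction is seen. We handle this by a Fourier estimate in the manner of Esseen [13] and Kaufman [14]. The summation of losses over scales resembles Frederickson's division of planar graphs [15], and the converse uses the functional of Arimoto's strong converse [16].

## II. Architecture definition and learning

Let $P$ be any probability distribution on $\mathbb R^k$. Let $g_1,\dots,g_L$ be independent standard Gaussian vectors, forming the rows of a matrix $\mathbf G$. The tree is complete, with depth $L$ and $N=2^L$ leaves $S_1,\dots,S_N$. The root has depth $0$, and each node is identified with its cell. A node of depth $t$ stores one weight $w$. It sends $x$ to the left if $\langle g_{t+1},x\rangle<w$, and to the right otherwise. This is the balanced tree of [1] applied to $\mathbf Gx$.

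We call the weights *admissible* if those of depth $t$ depend only on $g_1,\dots,g_{t+1}$ and on training data or other randomness independent of $\mathbf G$. **All weights below are admissible.** The rule of [1] moves each visited weight one step toward the input, so a node is influenced only by its ancestors. Started independently of $\mathbf G$, its top-down and parallel versions are admissible at every time and for every learning rate. Exact medians and sample medians are admissible too.

The only other thing required of learning is the event
$$\mathcal E=\{P(S_l)\le 2/N\ \text{ for all } l\}.$$
If $P$ has no atoms, then almost surely its projections have none, and exact medians give $P(S_l)=1/N$. Sample medians computed from $Nm_0-1$ independent points give each $P(S_l)$ a Beta$(m_0,(N-1)m_0)$ law [17]. A binomial tail bound then gives $\Pr(\mathcal E)\ge1-Ne^{-m_0/8}$.

To measure resolution, draw a fresh input $X$ from $P$, and draw $X'$ from $P$ conditioned on the leaf $S(X)$ containing $X$. Then $X'$ also has law $P$. The expected squared error of representing each cell by its centroid is
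$$D=\tfrac12\,\mathbf E|X-X'|^2 .$$
Probabilities and expectations include the randomness of the tree.

We say that $P$ is *$(n,r,\varepsilon)$-covered* if some $n$ closed balls of radius $r$ have total probability at least $1-\varepsilon$. Equivalently, some Voronoi quantizer with $n$ units has error at most $r$ with probability at least $1-\varepsilon$. No partition can beat this benchmark. Indeed, if a partition with $n$ cells has $\Pr(|X-X'|>r)\le\varepsilon$, choosing the best point in each cell gives such a cover.

A closed set has *doubling dimension at most $d$*, where $d\ge1$, if its intersection with any ball can be covered by $2^d$ balls of half the radius.

## III. Resolution of the partition

### A. Main results

**Theorem 1:** For each $\delta\in(0,1)$ there is a constant $C$, depending only on $\delta$, with the following property. If $P$ is $(n,r,\varepsilon)$-covered and $K\ge C$, then
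$$\Pr\big(|X-X'|>Kr,\ \mathcal E\big)\le2\varepsilon+CK^5\left(\frac{n^{1+C/K}}{N}\right)^{1-\delta}.\tag{1}$$

**Theorem 2:** If, in addition, $P$ is carried by a set of doubling dimension at most $d$, then
$$\Pr\big(|X-X'|>Cr,\ \mathcal E\big)\le2\varepsilon+C^d\left(\frac nN\right)^{1-\delta},\tag{2}$$
where again $C$ depends only on $\delta$.

The tree knows nothing of $n$, $r$, $\varepsilon$, $K$ or $d$. One construction satisfies all these bounds, and none involves $k$. Full diameters can also be controlled.

**Theorem 3:** Let $P$ be carried by a set $\mathcal X$ of doubling dimension at most $d$ that can be covered by $n$ balls of radius $r$. For an absolute constant $C$,
$$\Pr\big(\operatorname{diam}(S(X)\cap\mathcal X)>r,\ \mathcal E\big)\le(Cd)^d\,(n/N)^{1/3}.$$

*Proof:* See Appendix B.

If $\mathcal X$ has diameter $\Delta$, the cell of a typical input thus has diameter at most $r$ after
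$$d\log_2(\Delta/r)+O(d\log 2d)$$
levels. Iterating the bound of [5], which applies to every cell, gives $O(d\log d\cdot\log(\Delta/r))$ levels.

The next result shows that no choice of hyperplanes improves the order of the exponent in (1), even with full knowledge of $P$.

**Theorem 4:** There are absolute constants $c,C>0$ with the following property. For all $K\ge1$ and $n\ge C$, there are $r>0$ and an $(n,r,n^{-20})$-covered density in dimension $O(\log n)$ such that every binary hyperplane tree of depth at most $\log_2N$ has
$$\Pr\big(|X-X'|\le Kr\big)\le C\left(\frac{N}{n^{1+c/K}}\right)^{1/2}.\tag{3}$$

*Proof:* See Appendix C.

For fixed large $K$, the worst-case number of cells needed by a balanced tree is therefore $n^{1+\Theta(1/K)}$. With $n(\log n)^{O(1)}$ cells, the best possible resolution factor is $\Theta(\log n/\log\log n)$. The example has doubling dimension $O(\log n)$, so a factor exponential in $d$ is also needed in (2).

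Two simple examples explain the other features of these results.

- *A term of order $n/N$ is unavoidable for any equiprobable partition.* Take $n$ tiny, distant balls whose masses are odd multiples of $1/(2N)$. If a given ball accounts for a fraction $f_l$ of cell $l$, then $\sum_lf_l(1-f_l)\ge1/4$. Hence $X$ and $X'$ lie in different balls with probability at least $n/(4N)$.
- *The matrix cannot be omitted*, by a variant of an example in [5]. Let $X=e_I+Z$, where $I$ is uniform on $\{1,\dots,k\}$ and $Z$ is tiny independent noise, so that $n=k$. An axis-parallel tree treats $X$ like $Z$ unless the path of $Z$ tests coordinate $I$. Hence $X$ and $X'$ lie in the same ball with probability at most $(L+1)/k$.

### B. The effect of one cut

A hyperplane through a small cluster divides it between two cells without improving resolution. We must show that this rarely happens, however the threshold is chosen. Since a cut may remove only a tiny part of a cluster, we count a piece of mass $f$ with weight $f^\beta$, where $0<\beta\le1/5$.

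Let $g$ be a standard Gaussian vector. For a finite measure $\nu_i$ of mass $f_i$, write $f_i^-=\nu_i\{x:\langle g,x\rangle<w\}$ and $f_i^+=f_i-f_i^-$.

**Lemma 1:** Let $\nu_i$ be carried by the ball $B(c_i,1)$, for $i=1,\dots,n$, and let $\kappa\ge1$. Put
$$W=\sum_if_i^\beta,\qquad U^2=\sum_{(i,j):\,|c_i-c_j|\le\kappa}f_i^\beta f_j^\beta,$$
where the second sum includes $i=j$. Then
$$\mathbf E\sup_w\sum_i\big[(f_i^-)^\beta+(f_i^+)^\beta\big]\le W+2U+\frac{4W}{\kappa\sqrt\beta}.$$

**Lemma 2:** Let $\nu_1,\nu_2$ be carried by balls of radius $\rho$ whose centers are at least $\lambda\rho$ apart. Then
$$\mathbf E\sup_w\big[(f_1^-f_2^-)^\beta+(f_1^+f_2^+)^\beta\big]\le\Big(1+\frac{12}{\lambda\sqrt\beta}\Big)(f_1f_2)^\beta .$$

*Proofs:* See Appendix A.

Lemma 1 is effective when the weight is spread out. When much of it lies in one small region, successive medians may all pass through that region. We shall set such regions aside and follow them in pairs with Lemma 2. Each cell contains few of them, so counting pairs costs little.

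### C. The effect of the whole tree

Rescale so that $r=1$. Fix disjoint Borel sets $A_i\subset B(c_i,1)$, called *clusters*, of total probability at least $1-\varepsilon$. For a node $S$ of depth $t$, put
$$f_S(A)=2^tP(A\cap S).$$
Call $S$ *light* if $f_{S'}(\mathbb R^k)\le2$ for $S'=S$ and for every ancestor $S'$. On $\mathcal E$, every node is light. Define
$$M_t=\mathbf E\Big[2^{-t}\sum_{S\text{ light, depth }t}\ \sum_if_S(A_i)^\beta\Big].$$
With $n$ clusters, Hölder's inequality gives $M_0\le n^{1-\beta}$.

**Lemma 3:** Let $\lambda=24\beta^{-3/2}$, $\kappa\ge\lambda$, and $\theta=2^{\beta-1}\big(1+6/(\kappa\sqrt\beta)\big)$. For $0\le T\le L$ and $J=L-T$,
$$\begin{aligned}\Pr\big(|X-X'|>(2\lambda+4)\kappa,\ \mathcal E\big)\le{}&2\varepsilon+4M_T\theta^J\\&+16\kappa^4\sum_{j=0}^{J-1}(j+1)\,2^{-(1-3\beta)(J-j)}\min(1,M_T\theta^j).\end{aligned}\tag{4}$$

*Proof:* We attach some bookkeeping to the light nodes of depth at least $T$. It has no effect on the tree. At each node, a cluster is either *active* or belongs to one *group*. At depth $T$ all clusters are active. Children inherit the active clusters and groups of their parent.

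Let $W(S)$ be the sum of $f_S(A_i)^\beta$ over the clusters that are active on arrival at $S$. Before cutting $S$, repeat the following operation as long as possible, with $W(S)$ held fixed. Find the first active cluster $i$ for which the active clusters $j$ with $|c_j-c_i|\le\kappa$ have total weight greater than $W(S)/\kappa^2$. Make these clusters inactive, and let their union be a new group with *anchor* $c_i$.

Each group lies within distance $2\kappa$ of its anchor. At most $\kappa^2$ groups are created at $S$. For the clusters that remain active, the quantity $U$ of Lemma 1 is at most $W(S)/\kappa$.

Call two groups *distant* if their anchors are at least $2\lambda\kappa$ apart. Summing over the light nodes of depth $T+j$, with the groups present on arrival, define
$$x_j=2^{-T-j}\sum_SW(S),\qquad y_j=2^{-T-j}\sum_S\ \sum_{\{A,A'\}\text{ distant}}\big(f_S(A)f_S(A')\big)^\beta .$$
Thus $\mathbf Ex_0=M_T$ and $y_0=0$.

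By admissibility, the next direction is independent of these nodes and their bookkeeping. Apply Lemma 1 at each node. Passing to the children doubles the normalization of the masses and halves the factor in front of the sum. Omitting children that are not light only decreases the result. Therefore
$$\mathbf Ex_{j+1}\le\theta\,\mathbf Ex_j,\qquad\text{so}\qquad\mathbf Ex_j\le M_T\theta^j.\tag{5}$$

Next consider the new groups at $S$. The sum of $f_S(A)^\beta$ over them is at most $W(S)$, by subadditivity of $f\mapsto f^\beta$. It is also at most $2\kappa^2$, since $S$ is light. The same sum over all groups, old and new, is at most $2(j+1)\kappa^2$. The new pairs at $S$ therefore have total weight at most $4(j+1)\kappa^4\min(1,W(S))$.

Apply Lemma 2 with $\rho=2\kappa$ to every distant pair. Its factor is $1+\beta/2\le2^\beta$, and the normalization contributes $2^{2\beta-1}$. Hence
$$\mathbf Ey_{j+1}\le2^{3\beta-1}\big[\mathbf Ey_j+4(j+1)\kappa^4\min(1,\mathbf Ex_j)\big].\tag{6}$$

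Finally, suppose that $\mathcal E$ holds and $|X-X'|>(2\lambda+4)\kappa$. One of three things happens.

1. One of the points lies outside all clusters. This has probability at most $2\varepsilon$.
2. One of them lies in a cluster that is active at its leaf. Since $f\le2f^\beta$ for $f\le2$, this has probability at most $4\mathbf Ex_J$.
3. They lie in distant groups $A,A'$ of their leaf $S$. Given the tree, each ordered pair contributes
$$\frac{P(A\cap S)P(A'\cap S)}{P(S)}\le2^{-L}\sqrt{f_S(A)f_S(A')}\le2\cdot2^{-L}\big(f_S(A)f_S(A')\big)^\beta .$$
The total probability is at most $4\mathbf Ey_J$.

Substituting (5) and iterating (6) gives (4). □

In the next two proofs, $\beta=\delta/5$, and $C$ denotes constants depending only on $\delta$. Note that $\theta\le2^{-(1-2\beta)}$ whenever $\kappa\ge\lambda$.

*Proof of Theorem 1:* Obtain the clusters by making the $n$ balls disjoint. Take $T=0$ and $\kappa=K/(2\lambda+4)$, which is at least $\lambda$ when $K\ge C$. Put
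$$u=\frac9{\kappa\sqrt\beta},\qquad t_0=(1+2u)\log_2n .$$
We have $u<1/10$ and $\log_2(1/\theta)\ge1-\beta-u$. Hence $M_0\theta^{t_0}\le1$, and
$$\min(1,M_0\theta^j)\le2^{-(1-4\beta)(j-t_0)}\qquad\text{for all }j\ge0.$$

If $L\le t_0$, the right side of (1) exceeds one for a suitable $C$. Otherwise (4) is at most
$$2\varepsilon+C\kappa^4L\,2^{-(1-4\beta)(L-t_0)} .$$
Since $\ln n\le\kappa n^{1/\kappa}$,
$$L\le(1+t_0)(1+L-t_0)\le C\kappa\,n^{1/\kappa}\,2^{\beta(L-t_0)} .$$
The bound becomes $2\varepsilon+C\kappa^5n^{1/\kappa}(n^{1+2u}/N)^{1-\delta}$, which implies (1). □

*Proof of Theorem 2:* Consider the part of the doubling set that lies in the $n$ balls. Choose in it a maximal family of points $c_i$ with mutual distances greater than $1$. Form the clusters by assigning each point of this part to its nearest $c_i$. By the doubling property, there are $n'\le2^dn$ centers, and any ball of radius $\kappa\ge1$ contains at most $(4\kappa)^d$ of them.

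Let $T=\lceil\log_2n'\rceil$. We may assume $L\ge T$, since otherwise (2) is trivial. Above depth $T$ we apply Lemma 1 to all clusters, without forming groups. At a light node, $U^2\le2(4\kappa)^dW$, so $2U\le W/\kappa+(4\kappa)^{d+1}$. For any choice of $\kappa_t\ge1$, it follows that
$$M_{t+1}\le2^{\beta-1}\Big[\Big(1+\frac5{\kappa_t\sqrt\beta}\Big)M_t+(4\kappa_t)^{d+1}\Big].$$
Choose $\kappa_t=2^{(T-t)/(2d+2)}$. Then $\sum_{t<T}1/\kappa_t\le6d$, and
$$M_T\le e^{30d/\sqrt\beta}\Big[1+4^{d+1}\sum_{j\ge1}2^{-(1/2-\beta)j}\Big]\le C^d.\tag{7}$$

Now use Lemma 3 with $\kappa=\lambda$. Its right side is at most
$$2\varepsilon+CM_T(J+1)^2\,2^{-(1-3\beta)J}\le2\varepsilon+C^d\,2^{-(1-\delta)J}.$$
Since $2^{-J}\le2^{d+1}n/N$, this proves (2). □

The proofs are unchanged if every node has its own independent Gaussian direction.

## IV. Applications

In this section, $P$ has no atoms and the weights are exact medians. We assume that $P$ is carried by a set $\mathcal X$ that, for every $r\le\Delta$, can be covered by at most $(\Delta/r)^s$ balls of radius $r$, where $s\ge3$.

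### A. Quantization and density estimation

**Corollary 1:** For an absolute constant $C$,
$$D\le C(\log_22N)^6\,\Delta^2N^{-2/s}.$$
If $\mathcal X$ has doubling dimension at most $d$, then
$$D\le C^{1+d/s}\,\Delta^2N^{-2/s}.\tag{8}$$

*Proof:* Take $\delta=1/6$ and $\varepsilon=0$. In Theorem 1, take $K=\max(C,\log_2N)$, so that $n^{C/K}$ is bounded for $n\le N$. Each theorem then gives
$$\Pr(|X-X'|>u)\le(u_0/u)^{5s/6}\qquad(u>0).$$
Here $u_0=CK^{1+6/s}\Delta N^{-1/s}$ in the first case, and $u_0=C^{1+d/s}\Delta N^{-1/s}$ in the second. Since $5s/6\ge5/2$, integration gives $\mathbf E|X-X'|^2\le5u_0^2$. □

Bound (8) applies to every compact smooth $s$-dimensional manifold. For a bounded subset of an $s$-dimensional subspace, $d=O(s)$ and the constant is absolute. No quantizer with $N$ units improves the rate $N^{-2/s}$ when $P$ has a density in $s$ dimensions [18].

Let $h$ be $\Lambda$-Lipschitz on $\mathcal X$, and let $\bar h$ be its $P$-average on each cell. Then
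$$\mathbf E\int(h-\bar h)^2dP=\tfrac12\mathbf E\big(h(X)-h(X')\big)^2\le\Lambda^2D.\tag{9}$$
Suppose that $P$ has a Lipschitz density $p$, bounded above and below by positive constants, with respect to a volume or surface measure $V$ on a doubling set $\mathcal X$. For $h=1/p$, we have $\bar h=NV(S_l)$ on $S_l$. Hence the estimate $\hat p=1/(NV(S_l))$ used in [1] has mean integrated squared error $O(N^{-2/s})$.

### B. Novelty detection

Assume that (8) holds. After the tree has been trained on $P$, let $m$ independent inputs arrive from a distribution $Q$. Suppose that $h=dQ/dP$ is $\Lambda$-Lipschitz. No smoothness is required of $P$ itself.

**Corollary 2:**

(i) Let $\hat h$ be $N$ times the observed frequency of each cell. For $N$ of order $m^{s/(s+2)}$,
$$\mathbf E\int(\hat h-h)^2dP=O(m^{-2/(s+2)}).$$

(ii) Let $a^2=\int(h-1)^2dP\in(0,1]$. For suitable $N=O(a^{-s})$ and $m=O(a^{-2-s/2})$, a test based only on cell indices distinguishes $Q$ from $P$ with both error probabilities at most $1/10$. The law of its statistic under normal conditions does not depend on $P$.

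The constants depend only on $\Lambda\Delta$, $s$ and $d$.

*Proof:* The integrated variance of $\hat h$ is at most $\sum_lNQ(S_l)/m=N/m$. Together with (8) and (9), this proves (i).

For (ii), choose $N$ so that $\Lambda^2D\le a^2/40$. Put
$$b^2=\int(\bar h-1)^2dP=a^2-\int(h-\bar h)^2dP .$$
By (9), $b^2\ge a^2/2$ with probability at least $19/20$.

Let $Y$ be $N$ times the fraction of pairs of inputs sharing a cell, minus one. Given the tree, $\mathbf EY=b^2$. We have $|\bar h-1|\le\sqrt N\,b$, so $\operatorname{Var}_Q\bar h\le b^2+\sqrt N\,b^3$. The variance formula for an average over pairs gives
$$\operatorname{Var}Y\le\frac{4(b^2+\sqrt N\,b^3)}m+\frac{2N(1+b^2)}{m(m-1)} .$$
Under $P$, the indices are independent and uniform, and the same formulas hold with $b=0$. For $m\ge C\sqrt N/a^2$, Chebyshev's inequality shows that the test $Y>a^2/4$ has the stated errors. □

These are the minimax rates even when $P$ is known to be uniform on an $s$-dimensional cube [19], [20].

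### C. Computational concerns

Encoding an input takes $k\log_2N$ multiplications and $\log_2N$ comparisons. The tree stores $k\log_2N+N-1$ numbers. For a full competition, both costs are of order $kN$.

The matrix does not depend on the data, so it need not be recomputed when the distribution changes. Provided the input stream is independent of $\mathbf G$, Theorems 1–3 apply at each time with $P$ equal to the current distribution.

One convenience of rectangular cells is lost, since volumes are no longer products of side lengths. They can be estimated by passing samples from $V$ through the tree. The procedures of Corollary 2 use no volumes.

## V. Conclusion

After one random linear map, learning only has to equalize the cell probabilities, and geometric resolution follows for every input distribution. Relative to the best Voronoi quantizer with $n$ units, the worst-case price of a resolution factor $K$ is a factor $n^{\Theta(1/K)}$ in the number of cells. Carefully designed hyperplanes cannot improve this order. In doubling dimension $d$, the price of a constant resolution factor is $O(d)$ additional levels, however fine the resolution.

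The constants have not been optimized. We have not removed $\delta$ from (1) and (2), treated unbalanced trees, or bounded the time that the on-line rule needs to reach the event $\mathcal E$.

## Appendix

### A. Proofs of Lemmas 1 and 2

Discard measures of zero mass, and rescale so that $\rho=1$ in Lemma 2. Define
$$\pi_i=\frac{\min(f_i^-,f_i^+)}{f_i},\qquad \xi_i=\frac1{f_i}\int e^{\langle g,x-c_i\rangle^2/8}\,d\nu_i(x)\ge1 .$$
Points on the side not containing $c_i$ satisfy $|\langle g,x-c_i\rangle|\ge|\langle g,c_i\rangle-w|$. Markov's inequality and $\xi_i^\beta\le\xi_i$ give
$$\pi_i^\beta\le\xi_i\,e^{-\beta(\langle g,c_i\rangle-w)^2/8}.\tag{10}$$

We need one Gaussian integral. For $|u|,|v|\le1$, the matrix $B=I-(uu^{\mathsf T}+vv^{\mathsf T})/4$ satisfies $0\prec B\preceq I$ and $\det B\ge1/2$. Hence
$$\mathbf E\,e^{(\langle g,u\rangle^2+\langle g,v\rangle^2)/8+\mathrm i\langle g,y\rangle}=\frac{e^{-y^{\mathsf T}B^{-1}y/2}}{\sqrt{\det B}}\le\sqrt2\,e^{-|y|^2/2}.$$
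Averaging over $u$ and $v$, or taking $v=0$, shows that
$$\big|\mathbf E\,\xi_i\xi_je^{\mathrm i\langle g,y\rangle}\big|\le\sqrt2\,e^{-|y|^2/2},\qquad\big|\mathbf E\,\xi_ie^{\mathrm i\langle g,y\rangle}\big|\le\sqrt2\,e^{-|y|^2/2}.\tag{11}$$

*Lemma 1.* The sum to be bounded is at most $W+\sum_if_i^\beta\pi_i^\beta$. Let $\omega$ be an independent centered Gaussian variable of variance $\beta/4$, so that $e^{-\beta z^2/8}=\mathbf E_\omega e^{\mathrm i\omega z}$. By (10), for every $w$,
$$\sum_if_i^\beta\pi_i^\beta\le\mathbf E_\omega\Big|\sum_if_i^\beta\xi_i\,e^{\mathrm i\omega\langle g,c_i\rangle}\Big|.$$
The right side does not depend on $w$. By (11), the second moment over $g$ of the modulus is at most $\sqrt2\,(U^2+W^2e^{-\omega^2\kappa^2/2})$. The expectation of the right side is therefore at most
$$2^{1/4}\big(U+W\,\mathbf Ee^{-\omega^2\kappa^2/4}\big)=2^{1/4}\Big(U+\frac W{\sqrt{1+\beta\kappa^2/8}}\Big)\le2U+\frac{4W}{\kappa\sqrt\beta}.\qquad\square$$

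*Lemma 2.* The sum is at most $(f_1f_2)^\beta\big(1+\min(\pi_1,\pi_2)^\beta\big)$. Whatever $w$ is, one of the projected centers is at distance at least $|\langle g,c_1-c_2\rangle|/2$ from it. By (10),
$$\min(\pi_1,\pi_2)^\beta\le(\xi_1+\xi_2)\,e^{-\beta\langle g,c_1-c_2\rangle^2/32}.$$
Write the exponential as a characteristic function, now with $\omega$ of variance $\beta/16$. By (11), the expectation is at most $2\sqrt2\,(1+\beta\lambda^2/16)^{-1/2}\le12/(\lambda\sqrt\beta)$. □

### B. Proof of Theorem 3

Rescale so that $r=C_0\sqrt d$, where $C_0$ is an absolute constant chosen below. Choose a maximal family of points $c_i\in\mathcal X$ with mutual distances greater than $1$. Their number is $n'\le(4C_0\sqrt d)^dn$. Put
$$A_i=\mathcal X\cap B(c_i,1),\qquad u_i=\sup_{x\in A_i}|\langle g,x-c_i\rangle| .$$
For $z\le1$, the set $A_i$ can be covered by $(2/z)^d$ balls of radius $z$. Dudley's entropy bound [21] gives
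$$\mathbf Eu_i\le C\int_0^1\sqrt{d\ln(4/z)}\,dz\le C_1\sqrt d .$$
A set $A_i$ meets both children of a node only if $|\langle g,c_i\rangle-w|\le u_i$.

*The first levels.* Suppose that $W$ of the sets $A_i$ meet a given node. For $\tau>0$, the expected number of them with $u_i>\tau$ is at most $C_1\sqrt d\,W/\tau$. For the others, use $\mathbb 1\{|z|\le\tau\}\le\sqrt e\,e^{-z^2/(2\tau^2)}$. The Fourier argument of Appendix A, with unit weights and $\omega$ of variance $\tau^{-2}$, gives for every $\kappa\ge1$
$$\mathbf E\sup_w\#\{i:|\langle g,c_i\rangle-w|\le\tau\}\le\sqrt e\,\Big(\sqrt{(4\kappa)^dW}+\frac{\sqrt2\,\tau W}{\kappa}\Big).$$
Take $\tau=a\sqrt d$ and $\kappa=a^2\sqrt d$, with $a\ge1$. The expected number of sets meeting both children is then at most $CW/a+C(4\kappa)^{d+1}$.

Let $T=\lceil\log_2n'\rceil$. We may assume $L\ge T$, since otherwise the claim is trivial. Let $M_t$ now denote the expected average of $W$ over all nodes of depth $t$. With $a_t=2^{(T-t)/(4d+4)}$,
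$$M_{t+1}\le\tfrac12\Big[(1+C/a_t)M_t+C(4\sqrt d)^{d+1}2^{(T-t)/2}\Big].$$
Since $M_0\le2^T$ and $\sum_{t<T}1/a_t\le12d$, the summation used in (7) gives $M_T\le C^dd^{(d+1)/2}$.

*The remaining levels.* Set $C_0=128C_1+2$. If $\operatorname{diam}(S\cap\mathcal X)>r$, then $S$ meets two sets $A_i,A_j$ with $|c_i-c_j|\ge128C_1\sqrt d$. Both children of a node can meet both these sets only if $|\langle g,c_i-c_j\rangle|\le u_i+u_j$. The probability of this is at most
$$\Pr(u_i+u_j>16C_1\sqrt d)+\Pr(|\langle g,c_i-c_j\rangle|\le16C_1\sqrt d)\le\tfrac18+\tfrac18 .$$
The expected number of cells meeting both sets thus grows by a factor of at most $5/4$ per level.

Let $J=L-T$. Below a node of depth $T$ that meets $W$ sets, the expected fraction of leaves with $\operatorname{diam}(S\cap\mathcal X)>r$ is at most
$$\min\big(1,W^2(5/8)^J\big)\le W(5/8)^{J/2}\le W\,2^{-J/3}.$$
On $\mathcal E$, the total probability of any family of leaves is at most twice its fraction of all leaves. The probability in the theorem is therefore at most $2M_T(2n'/N)^{1/3}\le(Cd)^d(n/N)^{1/3}$. □

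### C. Proof of Theorem 4

Put
$$k=\lceil40\ln n\rceil,\qquad R=2K+5,\qquad r=2\sqrt k,\qquad T=\lfloor\tfrac15\log_2n\rfloor .$$
Let $\gamma$ be the law $\mathcal N(0,R^2I_k)$, and let $Z$ be standard Gaussian in $\mathbb R^k$. For a cell $S$, define $\phi_S(v)=\Pr(v+Z\in S)$.

We use three standard facts.

- If $S$ is convex, then $\phi_S$ is log-concave (Prékopa's theorem; see [22]).
- The law $\mathcal N(v,I)$ conditioned on a convex set has covariance at most $I$ [22].
- If a probability measure $\nu$ has a log-concave density with respect to $\gamma$, then $\mathbf E_\nu|F-\operatorname{med}F|\le\sqrt{\pi/2}\,R\,\mathbf E_\nu|\nabla F|$ for Lipschitz $F$. This follows from the isoperimetric inequality of [23].

*Step 1: Gaussian centers.* Let a hyperplane cut a convex cell $S$ of positive volume into $S^-$ and $S^+$. We claim that, for an absolute constant $c_1\in(0,1/4)$,
$$\|\phi_{S^-}\|_{L^2(\gamma)}+\|\phi_{S^+}\|_{L^2(\gamma)}\le\sqrt2\,(1-c_1/R)\,\|\phi_S\|_{L^2(\gamma)}.\tag{12}$$

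Let $\nu$ be the probability measure proportional to $\phi_S^2\gamma$. Put $q=\phi_{S^+}/\phi_S$ and $a=\mathbf E_\nu q$. The left side of (12), divided by $\|\phi_S\|_{L^2(\gamma)}$, equals
$$\sqrt{\mathbf E_\nu q^2}+\sqrt{\mathbf E_\nu(1-q)^2}.$$
If $a\notin[1/4,3/4]$, this is at most $\sqrt a+\sqrt{1-a}\le(1+\sqrt3)/2<\sqrt2$. In all cases it is at most $\sqrt2\,(1-\mathbf E_\nu[q(1-q)])$.

It remains to show that the set $H=\{1/8<q<7/8\}$ has $\nu(H)\ge c/R$ when $a\in[1/4,3/4]$. We may assume $\nu(H)\le1/16$. Then both $\{q\le1/8\}$ and $\{q\ge7/8\}$ have measure at least $1/16$. Let $F$ be $q$ truncated to $[1/8,7/8]$, so that $\mathbf E_\nu|F-\operatorname{med}F|\ge3/64$.

The gradient $\nabla q(v)$ is the covariance of $\mathbb 1_{S^+}(x)$ with $x$ under $\mathcal N(v,I)$ conditioned on $S$. By the second fact, $|\nabla q|\le1/2$. Hence $\mathbf E_\nu|\nabla F|\le\nu(H)/2$. The first and third facts now give $\nu(H)\ge c/R$, which proves (12).

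*Step 2: finitely many centers.* Draw $v_1,\dots,v_n$ independently from $\gamma$, and let $\gamma_n$ be their empirical law. Since $\Pr(\chi_k^2<k/2)\le e^{-k/16}$, their mutual distances are all at least $R\sqrt k$ with probability at least $1-n^{-1/2}$.

Let $\mathcal S$ be the class of intersections of at most $T$ halfspaces. With $Z'$ an independent copy of $Z$, we have $\phi_S(v)^2=\mathbf E\,\mathbb 1_S(v+Z)\mathbb 1_S(v+Z')$. On any $2n$ points, $\mathcal S$ produces at most $(2n+1)^{(k+1)T}$ patterns. Jensen's inequality, symmetrization and the maximal inequality for a finite class [21] give
$$\mathbf E\sup_{S\in\mathcal S}\Big|\|\phi_S\|^2_{L^2(\gamma_n)}-\|\phi_S\|^2_{L^2(\gamma)}\Big|\le C\sqrt{\frac{kT\ln n}{n}} .$$
For $n$ above an absolute constant, we can therefore fix centers with the stated separation for which the supremum is at most $n^{-2/5}\le4^{-T}$.

Let $P$ be the law of $X=v_I+Z$, with $I$ uniform on $\{1,\dots,n\}$. Since $\Pr(|Z|>r)\le e^{-k/2}$, this law is $(n,r,n^{-20})$-covered.

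*Step 3: an arbitrary tree.* Complete the tree to depth $L=\lfloor\log_2N\rfloor$ by adding empty children, for which (12) also holds. Let $(I',X')$ be a conditionally independent copy of $(I,X)$ given the leaf. Then
$$\Pr(I=I')\le\frac1n\sum_{S\text{ leaf}}\max_i\phi_S(v_i)\le n^{-1/2}\sum_{S\text{ leaf}}\|\phi_S\|_{L^2(\gamma_n)}.\tag{13}$$

Suppose first that $L\ge T$. By Steps 1 and 2,
$$\sum_{S\text{ of depth }T}\|\phi_S\|_{L^2(\gamma_n)}\le2^{T/2}(1-c_1/R)^T+1\le2\cdot2^{T/2}(1-c_1/R)^T .$$
Each later level multiplies this sum by at most $\sqrt2$, because $\phi_{S^-}^2+\phi_{S^+}^2\le\phi_S^2$. Hence
$$\Pr(I=I')\le2\sqrt{N/n}\;e^{-c_1T/R}\le C\big(N/n^{1+c/K}\big)^{1/2}.$$
If $L<T$, the first inequality in (13) gives $\Pr(I=I')\le N/n\le n^{-2/5}\sqrt{N/n}$, and the same bound follows.

Finally, if $I\ne I'$ and both noise vectors have length at most $r$, then $|X-X'|\ge(R-4)\sqrt k>Kr$. Therefore
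$$\Pr(|X-X'|\le Kr)\le\Pr(I=I')+2n^{-20},$$
which gives (3) after increasing $C$. □
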